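# Unsupervised Sensor Acquisition Beyond Cascades: Tight Long-Horizon Regret for Tree-Shaped Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of sensors can be tuned without labels if each sensor is correct whenever its predecessor is. We ask what remains when this dominance relation is only a partial order. Labels are binary, samples are i.i.d., and the learner reads one chain of sensors per round. Its cost is a known number in $[0,1]$ determined by the last sensor, and we consider the worst case over costs. For $K$ sensors and horizons $T\ge K^4$ we prove the following.

A disconnected order forces linear regret. An order with a least sensor has minimax regret $\Theta(\sqrt{\alpha T})$, where $\alpha$ is its width. Every other order has regret growing as $T^{2/3}$, with a coefficient governed by a graph parameter $\Lambda$ that can be of order $K^2$. If its Hasse diagram is a tree, oriented arbitrarily, the minimax regret is $\Theta((\Lambda T^2)^{1/3})$ with universal constants. Otherwise the same formula holds within a factor $O((\log K)^{2/3})$. The upper bound rests on a search procedure that extends median elimination from stars to all trees without a logarithmic loss.

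## 1 Introduction

Choosing a sensor means weighing its price against its error rate, and in many systems the labels needed to measure errors never arrive. Anonymous (2016) showed that labels are unnecessary for a cascade under the *dominance condition*: once a sensor is correct, all later ones are. The disagreement rate of two sensors then equals the difference of their error rates, and the problem reduces to a bandit with side observations.

Dominance need not order all the sensors. A checkpoint may have several imagers, along with detectors that fuse pairs of them. A clinic may have several screening tests, along with panels that combine them. A fused detector may dominate its inputs even though neither input dominates the other. Such a system consists of overlapping cascades, and two sensors may be comparable only through a long sequence of intermediaries.

We determine how far label-free learning extends to these systems, in the model of Section 2. Call a minimal element of the dominance order an *entry sensor*. For $T\ge K^4$, the minimax regret is as follows, up to universal constants.

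| Dominance order | Minimax regret |
|---|---|
| Disconnected | $T$ |
| One entry sensor, width $\alpha$ | $\sqrt{\alpha T}$ |
| Several entry sensors, Hasse diagram a tree | $(\Lambda T^2)^{1/3}$ |
| Several entry sensors, connected | between $(\Lambda T^2/\log^2 D)^{1/3}$ and $(\Lambda T^2)^{1/3}$ |

Here $D<K$ is the largest distance between entry sensors in the comparability graph. The parameter $\Lambda$ is a weighted version of this distance, minimized over sampling allocations (Definition 1).

The third row is our main result. Learning requires a connected Hasse diagram, so trees are the sparsest diagrams that permit it. The cascade is one of them. Reversing every second edge of a cascade changes the regret from $\sqrt T$ to $(KT)^{2/3}$. In particular, the reduction to side observations does not extend to partial orders (Remark 1).

**Related Work:** Wang et al. (2015) learn acquisition rules on directed acyclic graphs from labelled data. Without labels, Hanawal et al. (2016) introduce weak dominance. They also remark, without giving rates, that tree architectures can be treated like cascades. Verma et al. (2019) state bounds of order $\sqrt{KT\log T}$ under dominance and $(K\log T)^{1/3}T^{2/3}$ under weak dominance, and Verma et al. (2020) add contexts. Both papers concern a single cascade.

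The exponents $1/2$, $2/3$ and $1$ are familiar from partial monitoring (Bartók et al., 2014; Kirschner et al., 2020) and feedback graphs (Alon et al., 2015). Our contribution is the dependence on the order.

The closest work on our search problem is that of Di Castro et al. (2011), who seek a near-optimal vertex of a graph from noisy edge differences. Their bounds scale with the number of vertices times the diameter, up to logarithms. Optimal design with a union bound (Fiez et al., 2019) adapts to the graph but pays a logarithm of the number of candidates. Median elimination (Even-Dar et al., 2006) removes that logarithm on stars. We borrow its quantile step and remove the logarithm on every tree. The use of resistance to measure the difficulty of indirect comparisons is also known (Hendrickx et al., 2019).

**Structure of paper:** Section 2 gives the model, Section 3 treats learnability, and Section 4 collects tools. Section 5 states the tight bounds and Section 6 treats general orders. The longer proofs are in the appendices.

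## 2 Sensor Acquisition Problem on a Partial Order

Let $V$ be a set of $K\ge2$ sensors with a known partial order $\prec$. In each round, a label $Y\in\{0,1\}$ and predictions $(\hat Y^v)_{v\in V}\in\{0,1\}^V$ are drawn independently of the past from a fixed unknown distribution, called the *instance*. Write $\gamma_v=\Pr\{\hat Y^v\ne Y\}$.

**Assumption 1 (Dominance).** *If $u\prec v$ and $\hat Y^u=Y$, then $\hat Y^v=Y$ almost surely.*

In round $t$ the learner selects a chain of the order and observes the predictions of its sensors. It predicts with the last sensor $v_t$ of the chain and pays $C_{v_t}$. The costs $C_v\in[0,1]$ are known and nondecreasing along $\prec$. One may think of $C_v$ as the total price of the measurements that $v$ uses. The label is never revealed.

The gap of a sensor and the minimax regret are

$$\Delta_v=\gamma_v+C_v-\min_u(\gamma_u+C_u),\qquad R_T^*=\sup_{\text{costs}}\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\Delta_{v_t}.$$

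Note that $\Delta_v\le2$. For a total order, this is the Sensor Acquisition Problem (SAP) of Anonymous (2016) with total cost at most one.

Let $\Gamma$ be the graph on $V$ that joins comparable sensors. The order is *connected* if $\Gamma$ is. Its *Hasse diagram* keeps only the pairs with no sensor strictly between them. Let $m$ be the number of entry sensors, and let $\alpha$ be the largest size of an antichain. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 When is SAP on a Partial Order Learnable?

We start from the identity of Anonymous (2016). If $u\prec v$, the two sensors disagree exactly when $u$ is wrong and $v$ is right. Hence

$$\Pr\{\hat Y^u\ne\hat Y^v\}=\gamma_u-\gamma_v. \tag{1}$$

In the worst case, these differences are all that can be learned. Given a nondecreasing function $\mu:V\to[0,1]$, define *the instance $\mu$* as follows. Let $Y$ be a fair coin, let $U$ be an independent uniform variable on $[0,1]$, and let $v$ be correct exactly when $U\le\mu(v)$. Assumption 1 holds and $\gamma=1-\mu$.

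Along a chain, the first prediction is then a fair coin independent of $U$. The predictions change at most once, and they change between consecutive sensors $u\prec v$ with probability $\mu(v)-\mu(u)$.

**Proposition 1.** *If the order is disconnected, then $R_T^*\ge T/2$.*

*Proof.* Take zero costs and let $\mu$ be the indicator of one component. Under both $\mu$ and $1-\mu$, every chain shows repeated copies of one fair coin. The two gaps of each sensor sum to one, so the two regrets sum to $T$. ∎

If the order is connected, summing (1) along paths of $\Gamma$ identifies every difference of error rates. The rest of the paper measures the cost of doing so.

## 4 Background on Bandits and Comparisons

We use three standard results.

* **Hoeffding's inequality.** Add independent sample means, the $e$th averaging $n_e$ independent variables with range at most one. With $\rho=\sum_e1/n_e$, the error $\xi$ satisfies $\Pr\{|\xi|>x\}\le2e^{-2x^2/\rho}$. Integrating gives $\|\xi\|_4\le\sqrt\rho$, where $\|\xi\|_4=(\mathbb E\xi^4)^{1/4}$.
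* **The DKW inequality** (Massart, 1990). The empirical distribution function of $n$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$.
* **Adversarial bandits** (Audibert & Bubeck, 2010; Bubeck & Cesa-Bianchi, 2012). For $\alpha$ arms with rewards in $[0,1]$, which may depend on past plays, some policy $(J_t)$ satisfies $\max_j\mathbb E\sum_{t\le T}(r_{t,j}-r_{t,J_t})\lesssim\sqrt{\alpha T}$.

Our lower bounds use the following form of the two-point method.

**Lemma 1.** *Fix the costs and a policy. Let $P_0,P_+,P_-$ be the laws of the history under three instances. Suppose that $\mathrm{KL}(P_0\|P_\pm)\le1/8$ and that $\Delta_v^++\Delta_v^-\ge h$ for all $v$. Then the regret is at least $hT/4$ on one of the instances $\pm$.*

*Proof.* Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_+,P_-)\le1/2$. The two regrets sum to at least $hT\int\min(dP_+,dP_-)\ge hT/2$. ∎

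We bound the divergences by the chain rule and by

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\ln(1-4x^2)\le4x^2\qquad(|x|\le\tfrac18). \tag{2}$$

### 4.1 Allocating comparisons on a tree

Throughout, an edge of weight $w_e\ge0$ has *length* $1/w_e$. For a rooted tree $\mathcal T$, put $a(x)=0$ at the leaves and

$$a(x)=\Big(\sum_{y\text{ child of }x}(1+a(y))^2\Big)^{1/2}$$

elsewhere. Let $a(\mathcal T)$ be the value at the root. A related recursion for edge weights appears in quantum query complexity (Cornelissen et al., 2022).

**Lemma 2.** *The minimum, over positive weights on $\mathcal T$, of the total weight times the largest root-to-leaf length equals $a(\mathcal T)^2$.*

*Proof.* By scaling, the minimum is the least total weight $A$ that makes all root-to-leaf lengths at most one. Joining trees at their roots adds their values of $A$. Adding an edge above the root replaces $A$ by $\min_x\{1/x+A/(1-x)\}=(1+\sqrt A)^2$, where $x$ is the length of the new edge. ∎

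## 5 Minimax Regret

### 5.1 SAP with one entry sensor

A unique entry sensor lies below every other sensor. It can therefore be added to any chain for free and used as a common reference.

**Theorem 1.** *Let Assumption 1 hold. If $m=1$ and $T\ge K$, then $R_T^*\asymp\sqrt{\alpha T}$.*

For a tree that branches outward from one sensor, $\alpha$ is the number of leaves. The depth plays no role.

### 5.2 SAP with several entry sensors

Now the learner may have to use poor sensors in order to compare good ones.

**Definition 1 (Comparison diameter).** *Let the order be connected, with $m\ge2$. Distribute total weight at most one over the edges of $\Gamma$. Then $\Lambda$ is the minimum, over such weights, of the largest shortest-path length between two entry sensors.*

Every edge has length at least one, and uniform weights on a spanning tree give lengths below $K^2$. Thus $1\le\Lambda\le K^2$.

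With about $\Lambda/\varepsilon^2$ rounds, any fixed pair of entry sensors can be compared to accuracy $\varepsilon$. A union bound over all pairs would cost an additional factor $\log m$. The next theorem avoids it.

**Theorem 2 (Search on a tree).** *Let $f$ be an unknown function on the vertices of a rooted tree $\mathcal T$, whose values at the leaves differ by at most $3$. Suppose that a query to an edge $(x,y)$ returns an independent sample with mean $f(y)-f(x)$ and range at most one. For every real $n>0$, a procedure $\mathrm{Search}(\mathcal T,n)$ makes at most $n$ queries and returns a leaf $\hat x$ with*

$$\Big\|\max_{x\text{ leaf}}f(x)-f(\hat x)\Big\|_4\le3000\,\frac{a(\mathcal T)}{\sqrt n}.$$

The procedure cuts the tree at half its weighted height and recurses on both parts. If the two errors were added, each level of recursion would lose a constant factor. We arrange instead to pay essentially their maximum, which contracts in the fourth moment.

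**Proposition 2 (Regret upper bound).** *Let Assumption 1 hold. For every connected order with $m\ge2$ and every $T\ge K^4$, we have $R_T^*\lesssim(\Lambda T^2)^{1/3}$.*

For the lower bound, we group the sensors so that each round reveals at most one noisy edge difference on a tree.

**Definition 2 (Fold).** *A fold is a map $\pi$ from $V$ to a rooted tree $\mathcal Q$ with at least one edge, whose vertices are coloured low or high, such that:*

1. *if $u\prec v$ and $\pi(u)\ne\pi(v)$, then $\pi(u)$ is low, $\pi(v)$ is high, and they are adjacent;*
2. *the root and every leaf are images of entry sensors.*

**Proposition 3 (Regret lower bound).** *Every fold gives $R_T^*\ge\min\{T/32,\ (a(\mathcal Q)T/40)^{2/3}\}$.*

When the Hasse diagram is a tree, we construct a fold with $a(\mathcal Q)^2\ge\Lambda/20$. The two bounds then meet.

**Theorem 3.** *Let Assumption 1 hold. If the Hasse diagram is a tree, $m\ge2$ and $T\ge K^4$, then*

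$$R_T^*\asymp(\Lambda T^2)^{1/3}.$$

**Examples.** Take a rooted tree $\mathcal T$ whose leaves have positive even depth, and place each vertex of even depth below its neighbours in the order. Then $\Gamma=\mathcal T$, and Lemma 2 gives $a(\mathcal T)^2\le\Lambda\le2a(\mathcal T)^2$.

* If one fused sensor dominates $K-1$ entry sensors, then $\Lambda\asymp K$.
* For the zigzag $v_1\prec v_2\succ v_3\prec\cdots\succ v_K$, we have $\Lambda\asymp K^2$ and $R_T^*\asymp(KT)^{2/3}$.
* Take a complete $4$-ary tree of depth $L$, and replace each edge at level $j\in\{1,\dots,L\}$ by a path of $2^{L-j+1}$ edges. Then $K\asymp D^2\asymp4^L$ and $a(\mathcal T)=L2^{L+1}$. Hence $\Lambda\asymp K\log^2K$, with every scale contributing equally to $a(\mathcal T)$.

**Remark 1.** Consider a stochastic bandit with $O(K)$ arms and bounded losses, in which each arm's loss is revealed by some arm. Uniform exploration gives regret $O((K\log K)^{1/3}T^{2/3})$. For large $K$, the zigzag is therefore not regret-equivalent to any such bandit, although it has only $2K-1$ chains.

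**Remark 2.** Suppose the sensors physically form a cascade, but dominance holds only for a suborder of it. Stopping at stage $k$ reveals every chain that ends at $k$, so our upper bounds apply. Our lower bounds use the restriction to one chain per round.

## 6 Extension to General Orders

**Theorem 4.** *Let Assumption 1 hold. Let the order be connected with $m\ge2$, and let $D\ge2$ be the largest unweighted distance in $\Gamma$ between entry sensors. For $T\ge K^4$,*

$$\Big(\frac{\Lambda T^2}{\log_2^2D}\Big)^{1/3}\lesssim R_T^*\lesssim(\Lambda T^2)^{1/3}.$$

Thus the rate is also tight whenever $D$ is bounded. We do not know whether $\Lambda$ gives the exact order for every Hasse diagram with cycles. We also leave open the exact order for $m\ge2$ at horizons below $K^4$.

## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. Corralling a band of bandit algorithms. In *COLT*, 2017.

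Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

Anonymous. Unsupervised cost-sensitive online prediction. Manuscript submitted to NIPS, 2016.

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, Cs. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

Bubeck, S. and Cesa-Bianchi, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5, 2012.

Chepoi, V. and Dragan, F. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21, 2000.

Cornelissen, A., Mande, N. S., and Patro, S. Improved quantum query upper bounds based on classical decision trees. In *FSTTCS*, 2022.

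Di Castro, D., Gentile, C., and Mannor, S. Bandits with an edge. arXiv preprint, 2011.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

Hanawal, M., Szepesvári, Cs., and Saligrama, V. Sequential learning without feedback. arXiv:1610.05394, 2016.

Hendrickx, J., Olshevsky, A., and Saligrama, V. Graph resistance and learning from pairwise comparisons. In *ICML*, 2019.

Kirschner, J., Lattimore, T., and Krause, A. Information directed sampling for linear partial monitoring. In *COLT*, 2020.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

Verma, A., Hanawal, M., Szepesvári, Cs., and Saligrama, V. Online algorithm for unsupervised sensor selection. In *AISTATS*, 2019.

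Verma, A., Hanawal, M., Szepesvári, Cs., and Saligrama, V. Online algorithm for unsupervised sequential selection with contextual information. In *NeurIPS*, 2020.

Wang, J., Trapeznikov, K., and Saligrama, V. Efficient learning by directed acyclic graph for resource constrained prediction. In *NIPS*, 2015.

Zhao, H. and Chen, W. Stochastic one-sided full-information bandit. In *ECML PKDD*, 2019.

## A Proof of Theorem 1

Let $o$ be the entry sensor.

**Lower bound.** Take an antichain of size $\alpha$ that avoids $o$. Let $\mu_0$ equal $1/2$ on it, $1$ on sensors strictly above one of its members, and $0$ elsewhere. Set $C=\mu_0$, so that all sensors tie.

A chain meets the antichain at most once. Under $\mu_0$, some member $u$ is therefore observed at most $T/\alpha$ times in expectation. Obtain $\mu_\pm$ by changing $\mu_0(u)$ by $\pm h$, where $h=\sqrt{\alpha/T}/8$.

Only chains containing $u$ are affected, and their feedback is a function of $Y$ and the correctness of $u$. By (2), both divergences are at most $4h^2T/\alpha=1/16$. The two gaps of every sensor sum to $h$. Lemma 1 gives $R_T^*\ge\sqrt{\alpha T}/32$.

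**Upper bound.** By Dilworth's theorem, $V$ splits into $\alpha$ chains. On each we run an elimination routine that plays the deepest plausible sensor, as in Zhao & Chen (2019). A bandit policy chooses among the routines, in the spirit of Agarwal et al. (2017).

*The routine.* Playing $v$ means reading $o$ and the routine's chain up to $v$. By (1), the observed gain $\mathbf 1\{\hat Y^v\ne\hat Y^o\}-C_v$ has mean $g(v)=\gamma_o-\gamma_v-C_v$.

Let $L=\lceil\frac12\log_2(T/\alpha)\rceil$ and $\varepsilon_\ell=2^{-\ell}$, and let $d_0$ be the top of the chain. In phase $\ell=0,\dots,L$, play $d_\ell$ exactly $4^\ell(L-\ell+1)$ times. Use these samples to form the empirical gains $\hat g(v)$ of all $v\preceq d_\ell$ in the chain. Let $d_{\ell+1}$ be the deepest such sensor with $\hat g(v)\ge\max\hat g-2\varepsilon_\ell$. After phase $L$, always play $d_{L+1}$.

Let $E_\ell$ be the largest estimation error in phase $\ell$, and put $Z=\sum_\ell2E_\ell\mathbf 1\{E_\ell>\varepsilon_\ell\}$. To define $Z$, continue the routine past the horizon if necessary. The disagreement indicators are nondecreasing along the chain, so the DKW inequality applies to $E_\ell$. Integrating its tail gives

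$$\mathbb EZ\le6\sum_{\ell=0}^L\varepsilon_\ell\, e^{-2(L-\ell+1)}\le2\varepsilon_L.$$

Let $G_\ell$ be the largest mean gain in the chain up to $d_\ell$. If $E_\ell\le\varepsilon_\ell$, then $G_{\ell+1}=G_\ell$. In every case,

$$G_{\ell+1}\ge G_\ell-2E_\ell,\qquad g(d_{\ell+1})\ge G_\ell-2\varepsilon_\ell-2E_\ell.$$

It follows that $g(d_{\ell+1})\ge G_0-Z-4\varepsilon_\ell$.

Give each play in phase $\ell$ a bonus of $\min\{2,8\varepsilon_\ell\}$, and give later plays no bonus. At all times, the current mean gain plus the bonus is at least $G_0-Z-4\varepsilon_L$. The bonuses of one routine total at most $8\sum_\ell2^\ell(L-\ell+1)\le32\cdot2^L$.

*Combining the routines.* Run the adversarial bandit policy of Section 4 on the $\alpha$ routines, advancing only the selected one. The reward is the observed gain plus the bonus, rescaled from $[-1,3]$. Each routine sees i.i.d. samples, because it is selected before the sample is drawn. Comparing with the routine whose chain contains an optimal sensor gives

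$$\mathbb E\sum_t\Delta_{v_t}\lesssim\sqrt{\alpha T}+T\varepsilon_L+\alpha2^L\lesssim\sqrt{\alpha T}.\qquad∎$$

## B Proof of Theorem 2

We use induction on the number of edges. Write $a=a(\mathcal T)$, $\sigma=a/\sqrt n$ and $B=3000$. A tree without edges is trivial. If $n<34a^2$, then $B\sigma>3$ and any leaf will do. So assume $n\ge34a^2$.

By Lemma 2, choose weights of total one with all root-to-leaf lengths at most $a^2$. In particular, $w_e\ge1/a^2$ for every edge.

**Sweeps.** A *sweep* queries each edge $\lceil0.03nw_e\rceil$ times. Since $0.03nw_e\ge1$, it uses at most $0.06n$ queries. Summing sample means along paths estimates $f(x)-f(\text{root})$ for every leaf $x$. By Hoeffding's inequality, the error satisfies

$$\|\xi(x)\|_4\le\frac a{\sqrt{0.03n}}\le6\sigma. \tag{3}$$

**Pieces.** On each root-to-leaf path, mark the first vertex that is a leaf or lies at length at least $a^2/2$ from the root. The subtrees $\mathcal T_1,\mathcal T_2,\dots$ rooted at the marked vertices are the *pieces*. They are disjoint, contain all the leaves, and each has fewer edges than $\mathcal T$.

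Let $W_i>0$ be the weight of $\mathcal T_i$ together with the edge above its root. Call the remaining edges *upper edges*, and let $W_0=1-\sum_{i\ge1}W_i$ be their weight. The upper edges of any root-to-leaf path have total length below $a^2/2$. Each piece has height at most $a^2/2$, so Lemma 2 gives

$$a(\mathcal T_i)^2\le W_ia^2/2. \tag{4}$$

**The procedure.** Put $q=1/20000$. Every step uses fresh samples.

1. For each piece, compute $x_i=\mathrm{Search}(\mathcal T_i,\,0.8nW_i)$.
2. Make a sweep and rank the pieces by the estimated value of $x_i$, best first. Let $S$ be the longest initial segment with $\sum_{i\in S}W_i\le q$.
3. If $S$ omits some piece, let $J$ consist of $S$ and the next piece. Draw $I\in J$ with probability proportional to $W_I$, and set $y=x_I$. Otherwise let $y$ be any leaf.
4. If $S$ is empty, set $z=y$. Otherwise compute $x_i'=\mathrm{Search}(\mathcal T_i,\,800nW_i)$ for each $i\in S$. Let $\mathcal T'$ be the union of the paths from the root to these leaves, and set $z=\mathrm{Search}(\mathcal T',\,0.8n(W_0+0.05))$.
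5. Make a second sweep, with errors $\xi'$. Return whichever of $y$ and $z$ has the larger estimate.

The number of queries is at most

$$0.8n(1-W_0)+800nq+0.8n(W_0+0.05)+0.12n=n.$$

To bound $a(\mathcal T')$, keep the weights of its upper edges and multiply the weights of its other edges by $1000$. The total weight is at most $W_0+0.05$, and each root-to-leaf length is at most $0.501a^2$. Therefore

$$a(\mathcal T')^2\le0.501(W_0+0.05)a^2<a^2. \tag{5}$$

So $\mathcal T'$ is a proper subtree of $\mathcal T$, and the induction hypothesis applies to every recursive call.

**The error.** Let $f^*$ be the largest leaf value, attained in piece $i^*$. Put $X_1=f^*-f(x_{i^*})$. If $i^*\in S$, put

$$X_2=f^*-f(x'_{i^*}),\qquad X_3=\max_{i\in S}f(x_i')-f(z),$$

and otherwise put $X_2=X_3=0$. Apply the induction hypothesis conditionally on the history before each call. By (4) and (5),

$$\|X_1\|_4,\ \|X_3\|_4\le\sqrt{0.501/0.8}\;B\sigma,\qquad\|X_2\|_4\le0.025B\sigma.$$

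If $i^*\in S$, then $f^*-f(z)\le X_2+X_3$. If $i^*\notin S$, then every piece in $J$ is ranked at least as high as $i^*$, so

$$f^*-f(y)\le X_1+|\xi(x_I)|+|\xi(x_{i^*})|.$$

Set $\xi(x_I)=0$ when $I$ is undefined. In both cases, the returned leaf satisfies

$$f^*-f(\hat x)\le\max\{X_1,X_3\}+X_2+|\xi(x_I)|+|\xi(x_{i^*})|+|\xi'(y)|+|\xi'(z)|. \tag{6}$$

Since $\max\{X_1,X_3\}^4\le X_1^4+X_3^4$, the norms of the first two terms sum to at most

$$\big(2^{1/4}\sqrt{0.501/0.8}+0.025\big)B\sigma\le0.97B\sigma.$$

The first sweep is independent of the $x_i$, and the second is independent of $y$ and $z$. By (3), each of the last three terms of (6) has norm at most $6\sigma$. Finally, $J$ has weight above $q$, so

$$\mathbb E\,\xi(x_I)^4\le q^{-1}\sum_{i\ge1}W_i\,\mathbb E\,\xi(x_i)^4\le(72\sigma)^4.$$

Thus $\|f^*-f(\hat x)\|_4\le(0.97B+90)\sigma=B\sigma$. ∎

## C Proof of Theorem 3

### C.1 Proof of Proposition 2

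Put $\varepsilon=(\Lambda/T)^{1/3}$, $n=\Lambda/\varepsilon^2=\varepsilon T$, $\lambda=2\ln T$ and $N=\lceil\lambda/\varepsilon^2\rceil$. Then $T^{-1/3}\le\varepsilon\le1$. We must show that the regret is $O(n)$.

Fix optimal weights in Definition 1 and an entry sensor $o$. Let $\mathcal T_0$ be a shortest-path tree from $o$ to the entry sensors. Assign to each sensor $v$ an entry sensor $s(v)\preceq v$. The policy has three stages and stops whenever the horizon is reached.

*Stage 1.* Play each edge $e$ of $\mathcal T_0$, as a two-sensor chain, $\lceil nw_e\rceil$ times. Use (1) to estimate $\gamma_s-\gamma_o$ for every entry sensor $s$. The regret is at most $2(n+K)$.

*Stage 2.* Initially all sensors are active. In pass $i=1,\dots,N$, play the chain $\{s(v),v\}$ once for each active $v$. Let $b(v)$ be its mean disagreement so far, minus $C_v$. Estimate $\gamma_v+C_v-\gamma_o$ by subtracting $b(v)$ from the Stage 1 estimate for $s(v)$. Deactivate $v$ if its estimate exceeds the smallest active estimate by more than $2\beta_i$, where

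$$\beta_i=\varepsilon\sqrt\lambda+\sqrt{\lambda/i}.$$

By Hoeffding's inequality, with probability at least $1-2K(N+1)T^{-4}\ge1-1/T$, all Stage 1 errors are at most $\varepsilon\sqrt\lambda$ and all errors of $b(v)$ after pass $i$ are at most $\sqrt{\lambda/i}$. The failure of this event contributes at most $2$ to the expected regret.

On the event, an optimal sensor stays active, and every survivor of pass $i$ has gap at most $4\beta_i$. The regret of Stage 2 is then at most

$$K\Big(2+4\sum_{i<N}\beta_i\Big)\lesssim K\lambda^{3/2}/\varepsilon\le T^{7/12}\lambda^{3/2}\lesssim T^{2/3}\le n.$$

*Stage 3.* For each entry sensor $s$ that has a surviving sensor assigned to it, let $v(s)$ be such a survivor with the largest $b(v)$. Keep the paths of $\mathcal T_0$ leading to these entry sensors, and attach a new leaf to each of them. Call the result $\mathcal T$.

Every old edge has weight at least $1/\Lambda$. There are thus at most $\Lambda$ old edges and at most $\Lambda+1\le2\Lambda$ new ones. Halve the old weights and spread weight $1/2$ evenly over the new edges. Lemma 2 gives $a(\mathcal T)^2\le6\Lambda$.

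Define $f=-\gamma$ on the old vertices, and $f=-\gamma_s+b(v(s))\in[-2,1]$ on the leaf attached to $s$. By (1), an old edge can be queried in one round. The difference across a new edge is known. Run $\mathrm{Search}(\mathcal T,n)$, at regret at most $2n$, and commit to the sensor $v(s)$ of the returned leaf.

On the event above, each surviving $b(v)$ has error at most $\varepsilon$. The gap of the chosen sensor is therefore at most the search error plus $2\varepsilon$. By Theorem 2, this has expectation $O(\sqrt{\Lambda/n}+\varepsilon)=O(\varepsilon)$. The remaining rounds cost $O(\varepsilon T)=O(n)$. ∎

### C.2 Proof of Proposition 3

Write $a=a(\mathcal Q)$. Let $\mu_0(v)$ be $1/4$ if $\pi(v)$ is low and $3/4$ if it is high. Give each entry sensor $s$ the cost $\mu_0(s)-1/4$, and give all other sensors cost $1$. Both $\mu_0$ and $C$ are nondecreasing. Under $\mu_0$, entry sensors have loss $\gamma_s+C_s=3/4$, and all others have loss at least $5/4$.

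Suppose a policy has regret at most $R>0$ on every instance. By Definition 2, a chain crosses at most one edge of $\mathcal Q$. Let $n_e$ be the expected number of rounds that cross $e$ under $\mu_0$. Such a round does not end at an entry sensor, so $\sum_en_e\le2R$.

Choose positive weights $w_e\ge n_e$ of total $3R$. By Lemma 2, the path from the root to some leaf has length $\rho\ge a^2/(3R)$. Put

$$h=\min\{1/8,\ a/(10\sqrt R)\}.$$

Define $\phi:\mathcal Q\to[0,h]$ to be zero at the root, to increase by $h/(\rho w_e)$ across each edge $e$ of this path, and to be constant across all other edges. The functions $\mu_\pm=\mu_0\pm\phi\circ\pi$ are nondecreasing and take values in $[0,1]$.

A chain crossing an edge $e$ of the path shows a change of prediction with probability $1/2$ under $\mu_0$. Under $\mu_\pm$, this probability moves by $h/(\rho w_e)$. The rest of its feedback, and the feedback of every other chain, keeps the same law. By (2),

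$$\mathrm{KL}(P_0\|P_\pm)\le4\sum_{e\text{ on the path}}\frac{n_eh^2}{\rho^2w_e^2}\le\frac{4h^2}\rho\le\frac{12Rh^2}{a^2}\le\frac18.$$

The root and the chosen leaf are images of entry sensors. Hence every entry sensor $s$ has $\Delta_s^+=h-\phi(\pi(s))$ and $\Delta_s^-=\phi(\pi(s))$. Every other sensor has gap at least $3/8$ in both instances. Lemma 1 gives $R\ge hT/4$. Thus $R\ge T/32$ or $R^{3/2}\ge aT/40$. ∎

### C.3 Constructing folds

In this subsection and in Appendix D, *distance* means unweighted distance in $\Gamma$. For a nonempty set $S$ of entry sensors of a connected order, let $d(v)$ be the distance from $v$ to $S$, and let $B_k=\{v:d(v)\le k\}$.

**Lemma 3.** *The set $B_k$ is closed downward for even $k$ and closed upward for odd $k$. If $u\prec v$ and $d(u)\ne d(v)$, then $d(u)$ is even and $d(v)$ is odd.*

*Proof.* The set $B_0=S$ is closed downward. If $B_k$ is closed downward, then $B_{k+1}$ is its upward closure, and vice versa.

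Now let $u\prec v$. If $d(v)=d(u)+1$, then $B_{d(u)}$ is not closed upward, so $d(u)$ is even. If $d(u)=d(v)+1$, then $B_{d(v)}$ is not closed downward, so $d(v)$ is odd. ∎

**Lemma 4.** *Suppose a connected order has $N\ge2$ entry sensors at pairwise distance at least $2r$, for an integer $r\ge1$. Then it has a fold with $a(\mathcal Q)^2\ge r^2N$.*

*Proof.* Let $S$ be these sensors. Let $\mathcal Q$ consist of $N$ paths of $r$ edges, one for each member of $S$, joined at a hub. If $d(v)<r$, then $v$ has a unique nearest member of $S$. Map $v$ to that member's path, at $d(v)$ edges from the free end. Map all other sensors to the hub.

Colour a vertex low if it is an even number of edges from the free end of its path, and high otherwise. Comparable sensors with $d<r$ have the same nearest member, since two distinct members cannot be within distance $2r-1$. Lemma 3 now gives condition 1 of Definition 2.

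Root $\mathcal Q$ at one free end. Then condition 2 holds, and $a(\mathcal Q)=r+r\sqrt{N-1}\ge r\sqrt N$. ∎

**Lemma 5.** *If the Hasse diagram $H$ is a tree and $m\ge2$, then some fold has $a(\mathcal Q)^2\ge\Lambda/20$.*

*Proof.* We use a layering partition, as in Chepoi & Dragan (2000). Take $S=\{o\}$ for an entry sensor $o$. Comparable sensors are joined by a monotone path of $H$, so each $B_k$ is connected in $H$. Since $H$ is a tree, each component $Z$ of $H-B_{k-1}$ is attached to $B_{k-1}$ by exactly one edge. Call the endpoint of this edge in $Z$ the *gate* of $(k,Z)$.

The vertices of $\mathcal Q$ are a root, whose gate is $o$, and all the pairs $(k,Z)$ with $k\ge1$. The parent of $(1,Z)$ is the root. The parent of $(k+1,Z')$ is the pair $(k,Z)$ with $Z'\subset Z$. Map $o$ to the root, and map any other $v$ to the pair $(d(v),Z)$ with $v\in Z$. Colour even depths low and odd depths high.

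By Lemma 3, a monotone path between two sensors outside $B_{k-1}$ avoids $B_{k-1}$. Comparable sensors therefore have equal or adjacent images, and Lemma 3 gives condition 1.

Every sensor mapped to $(k,Z)$ is equal or comparable to its gate, because its monotone path to $B_{k-1}$ passes through the gate. The gate is in turn adjacent in $H$ to a sensor mapped to the parent. So the gates of adjacent vertices of $\mathcal Q$ are at distance at most two.

Now repeatedly merge into its parent any leaf that is not the image of an entry sensor. This preserves condition 1 and the images of all entry sensors. At least one edge remains because $m\ge2$, so the result is a fold.

Take optimal weights $w_e$ of total one on the resulting $\mathcal Q$. For each edge $e$, add weight $w_e/4$ to each of the at most two edges of $\Gamma$ joining the corresponding gates. Add weight $1/(2m)$ to the edge joining each entry sensor to its gate, if the two differ. The total weight is at most one, and every entry sensor is within length $8a(\mathcal Q)^2+2m$ of $o$. Hence

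$$\Lambda\le16a(\mathcal Q)^2+4m.$$

Distinct entry sensors are at distance at least two, so Lemma 4 with $r=1$ gives another fold with $a^2\ge m$. One of the two folds has $a^2\ge\Lambda/20$. ∎

Theorem 3 follows from Propositions 2 and 3, Lemma 5, and the inequality $\Lambda\le K^2\le T$. ∎

## D Proof of Theorem 4

The upper bound is Proposition 2. For the lower bound, let $S_j$, for $j\ge1$, be an inclusion-maximal set of entry sensors at pairwise distance at least $2^j$. Then $S_1$ contains all entry sensors. Let $J$ be the first index with $|S_J|=1$, so that $1\le J-1\le\log_2D$. Put

$$p_j=2^j\sqrt{|S_j|},\qquad p=\sum_{j<J}p_j.$$

For $j<J$, maximality lets us join each member of $S_j$ to $S_{j+1}$ by a path with fewer than $2^{j+1}$ edges. Add weight $p_j/(2^{j+1}|S_j|\,p)$ to every edge of each such path. The total weight is at most one, and each path at level $j$ has length at most $4p_jp$.

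Every entry sensor is then within length $4p^2$ of the single member of $S_J$. Therefore

$$\Lambda\le8p^2\le8(\log_2D)^2\max_{j<J}p_j^2.$$

For each $j<J$, Lemma 4 with $r=2^{j-1}$ gives a fold with $a(\mathcal Q)^2\ge p_j^2/4$. Some fold thus has $a(\mathcal Q)^2\ge\Lambda/(32\log_2^2D)$. Proposition 3 and the inequality $\Lambda\le T$ complete the proof. ∎
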